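# Blind Spots: Tight Limits on Detecting Sudden Dense Subgraphs Among Worst-Case Dispersed Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many SpotLight sketch dimensions does it take to notice a new biclique when normal traffic is dispersed but not random? Could another small summary do better? We study graphs with $N$ sources and $N$ destinations. An anomalous change adds an $n\times n$ biclique, where $N^\gamma\le n\le N^{1-2\gamma}$ for a constant $\gamma>0$. A normal change has density at most $1/2$ in every block of area at least $n^2/N^\kappa$, for a small constant $\kappa>0$. Changes are unweighted, and the previous snapshot may be weighted.

We prove that (a) $N^{\Theta(\log N)}$ independent spotlights are necessary and sufficient, if hashing is fully random, sampling rates may vary, and the detector reads only the counters; (b) every summary of the previous snapshot with at most $N^{1-\gamma}/n$ bits, linear or not, has advantage $N^{-\Omega(\log N)}$ over guessing, while one spotlight read together with its hash functions achieves $N^{-O(\log N)}$; and (c) for estimating the largest density of a block of prescribed linear size within any constant factor, the advantage is $2^{-\Omega(N)}$ even with $cN$ bits, for a small $c>0$. All bounds are unconditional.

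**KEYWORDS:** Graph sketching; anomaly detection; lower bounds

## 1 INTRODUCTION

Network attacks and coordinated fraud often appear as a dense block of new edges. SpotLight, due to Eswaran, Faloutsos, Guha and Mishra [1], looks for such blocks with $K$ counters. Each counter, or *spotlight*, holds the total weight between a random set of sources and a random set of destinations. A generic anomaly detector then examines the counters, without being told which nodes they cover.

The guarantee in [1, Thm. 5.3, Cor. 5.4] separates a biclique from an Erdős–Rényi control group in expected squared sketch distance, with $K$ independent of the number of nodes. The motivation is broader: focused changes should stand out from *dispersed* ones, and dispersed traffic need not be Erdős–Rényi. We ask how far the guarantee extends.

**Problem 1.** ***Given*** *a short summary of one snapshot,* ***decide*** *whether the next snapshot adds a large biclique or an* ***arbitrary*** *set of edges with no large dense block.*

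A memory lower bound for constant success probability does not settle this. It leaves open that a small sketch has an inverse-polynomial advantage, which polynomially many independent copies would amplify. We rule this out and find the true order of the exponent.

Under the parameter restrictions of Sec. 3, our contributions are as follows.

**(a) Construction (Sec. 4):** We build *twins*, two graphs that look alike around any few nodes, although only one has a large dense block.

**(b) Hiding theorem (Sec. 5.1):** Twins placed beside a random matching give almost identical views to every small summary. The distance decays exponentially with the number of nodes around which they agree.

**(c) Tight bounds (Sec. 5.2–5.3):** We determine, up to constants in the exponent, the best advantage of a small summary and the number of spotlights needed by a detector that reads only counters. We also locate the memory threshold when thin dense blocks count as normal, and prove an exponential bound for density estimation.

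## 2 RELATED WORK

**Sketch-based detectors.** After SpotLight, AnoGraph [2] proposed hashing the graph into several small matrices and searching them for dense submatrices. With fully random hashing, Thm. 5.5 also bounds the number of such matrices required.

**Lower bounds for dense subgraphs in streams** fall into two groups.

*(i) Worst-case graphs [3, 4]:* Approximating the clique number within a factor $r$ in one pass takes $\tilde\Theta(N^2/r^2)$ bits.

*(ii) Planted graphs [5, 6]:* Detecting a planted clique or biclique of size $n$ in $O(1)$ passes takes $\tilde\Omega(N^2/n^4)$ bits. For bicliques with a monotone adversary, the bound is $\tilde\Omega(N^2/n^3)$.

These results concern constant advantage. Planted Erdős–Rényi instances cannot give our bounds, because the edge count already has inverse-polynomial advantage on them. Our bounds do not subsume these results either, as Table 1 shows.

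| Lower bound | [3, 4] | [5, 6] | This work |
|---|---|---|---|
| Covers nonlinear algorithms | ✔ | ✔ | ✔ |
| Needs no previous snapshot | ✔ | ✔ | for linear sketches |
| Superpolynomially small advantage | | | ✔ |
| Tight exponent for the number of spotlights | | | ✔ |

Table 1: Comparison with earlier lower bounds. Those of [5, 6] also allow several passes.

**Small advantage and matched statistics.** Hypercontractivity is a standard tool for one-way communication [7], and parities are known to drive the advantage down [8, 9]. Lem. A.2 is an argument of this kind. Kapralov et al. [10] use locally identical graphs with random labels to fool algorithms that sample edges. Our new step is the expansion in Lem. A.1, which lets local similarity fool an arbitrary summary.

**Gap constructions.** Twins adapt the Cai–Fürer–Immerman construction [11] and its gap versions by Atserias and Dawar [12]. The dense twins combine Feige's clause compatibility graph [13], Manurangsi's biclique-counting analysis [14], and subsampling as in [15]. The sparse twins follow the constraint–variable graphs of Bhaskara et al. [16]. Our upper bounds use the shrinking-neighborhood idea of [17, 18].

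## 3 PRELIMINARIES

Logarithms are base 2. The distance between distributions is total variation.

**Streaming model.** A snapshot is an $N\times N$ matrix of weights in $\{0,\dots,N^2\}$. Snapshot $G$ is followed by $G+\Delta$, where the *change* $\Delta$ is a 0/1 matrix, viewed as a bipartite graph.

A *$B$-bit detector* computes an arbitrary summary $\sigma(G)\in\{0,1\}^B$. It decides whether to raise a flag from the *view* $(\sigma(G),G+\Delta)$. Both steps share a random string, which is free. This covers every one-pass algorithm with $B$ bits of memory. The detector's *advantage* is its least flag probability on an anomalous instance minus its greatest flag probability on a normal instance.

A *spotlight* with rates $p,q$ samples each source with probability $p$ and each destination with probability $q$, all independently. Its value $v(G)$ is the total weight between the two samples. A *blind detector* uses $K$ independent spotlights, with any rates, and sees only their values on the two snapshots. Alg. 1 of [1], with fully random hashing, is blind.

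A *symmetric linear sketch* with $B$ bits is a random additive map from $\mathbb Z^{N\times N}$ to an abelian group of order at most $2^B$, whose law is invariant under relabeling sources and destinations. A spotlight taken modulo $N^2+1$ is an example.

**Problem description.** A block $S\times T$ has *area* $|S||T|$. Its *density* is its number of edges divided by its area. Fix $0<\gamma<1/3$ and $0<\kappa\le\kappa_0$, where $\kappa_0\le\gamma/500$ is sufficiently small in terms of $\gamma$. Let $N$ be large, and let

$$N^\gamma\le n\le N^{1-2\gamma},\qquad N^{-\kappa}\le\epsilon\le\tfrac12,\qquad a=\frac{n^2}{N^{\kappa}},\qquad \Lambda=\frac{\log N}{\log(1/\epsilon)}.\tag{1}$$

Hidden constants may depend on $\gamma$ and $\kappa$.

**Definition 1.** *A change is* anomalous *if it contains an $n\times n$ biclique. It is* normal *if every block of area at least $a$ has density at most $\epsilon$.*

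## 4 PROPOSED CONSTRUCTION

The construction has two steps: we build a pair of twins, and then hide one of them.

### 4.1 Twins

Let $H_0,H_1$ be bipartite graphs on the same nodes, with each side partitioned into *fibers*. A *cell* $P$ consists of a source fiber and a destination fiber. Write $H_b^P$ for the edges of $H_b$ between them.

**Definition 2 ($k$-twins).** *For $k\ge1$, the graphs are $k$-twins if the following holds for every set $F$ of at most $2k$ fibers. Some permutation of the nodes maps each fiber to itself and maps $H_1^P$ onto $H_0^P$ for every cell $P$ that has a fiber in $F$.*

In particular, twins have equally many edges in each cell.

We obtain twins from random linear constraints. Let $Q$ be prime. Let $\mathcal C\subseteq\mathbb F_Q^w$ be a two-dimensional linear code in which any two coordinates can take any pair of values. Take $w$ groups of $\ell$ variables. A *literal* is a variable together with a value in $\mathbb F_Q$.

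Draw $M=C\ell$ independent *clauses*. Clause $j$ picks one uniform variable from each group and a uniform shift $c_j\in\mathbb F_Q^w$, all independently. Its *answers* are the words of $\mathcal C$ when building $H_1$, and the words of $\mathcal C+c_j$ when building $H_0$. We regard an answer as a set of $w$ literals.

**Dense twins.** Take $Q=2$, $w=3$, $C=10^5$ and the even-weight code. Each side has $n_0=2^{6h}$ fibers, for an integer parameter $h$. Each fiber independently draws $h$ of the clauses, uniformly with replacement. It has one node for each of the $4^h$ ways to answer them. A source and a destination are adjacent unless a literal of one contradicts a literal of the other.

**Sparse twins.** Take $w=Q\ge3$ and $C=Q^8$. Let $\mathcal C$ consist of the value tables of affine functions on $\mathbb F_Q$. Each clause is a source fiber, with one node per answer. Each variable is a destination fiber, with $Q^7$ copies of each of its literals. An answer is adjacent to all copies of its literals.

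In both cases, we identify the nodes of $H_0$ and $H_1$ arbitrarily within each fiber.

### 4.2 Hiding a twin

**Algorithm 1** Hard instance

**Input:** $k$-twins with $m\ge k$ edges and at most $m$ nodes per side; a bit $b$; a size $N\ge4m$.

1. Add isolated nodes until each side has $2m$ nodes.
2. Embed these into the $N$ sources and $N$ destinations by a uniformly random injection $\pi$.
3. Put $L=\lfloor N/4\rfloor$. Draw a uniformly random list of node-disjoint source–destination pairs $f_i^+,f_i^-$, for $k<i\le L$, on nodes outside the image of $\pi$.
4. Let $\Delta$ consist of $\pi(H_b)$ and, for each $i$, one of $f_i^+,f_i^-$ chosen by a fair coin.
5. Draw the entries of $G$ independently and uniformly from $\{0,\dots,N^2-1\}$.

Up to relabeling, $\Delta$ is always the same graph: $H_b$ beside a matching with $L-k$ edges.

## 5 THEORETICAL ANALYSIS

How well does a matching hide a twin? How different can two twins be? We answer these questions and then derive the bounds for detection. The appendix contains all proofs.

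### 5.1 Guarantees for twins

**Theorem 5.1 (Hiding).** *Let $k\le B\le N/80$. For every $B$-bit summary, the views produced by Alg. 1 for $b=0$ and $b=1$ are at distance at most*

$$3\binom mk\left(\frac{80B}{N}\right)^{k/2}.$$

Let $\hom_t(H)$ count the tuples of $t$ sources and $t$ destinations, repetitions allowed, in which all $t^2$ pairs are edges.

**Lemma 5.2 (Dense twins).** *There is a constant $t_0$ with the following property. For integers $h\ge t\ge t_0$, there are $k$-twins with $2^{8h}$ nodes per side and $\Omega(t)\le k\le t$ such that $H_1$ contains an $n_0\times n_0$ biclique, where $n_0=2^{6h}$, and*

$$\hom_t(H_0)\le\big(2n_0^2\,2^{-3h/4}\big)^t.$$

**Lemma 5.3 (Sparse twins).** *Fix a prime $Q\ge3$. For large $\ell$, there are $k$-twins with $m=Q^{18}\ell$ edges, at most $m$ nodes per side, and $\Omega_Q(\ell)\le k\le\ell$, with the following property. For $n=Q^8\ell$, some $n\times n$ block of $H_1$ has $Q^8n$ edges, while every $n\times n$ block of $H_0$ has at most $(2\log Q+4)Q^7n$.*

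### 5.2 Tight bounds for detection

The next three theorems assume (1).

**Theorem 5.4 (Best advantage).** *Every detector with at most $N^{1-\gamma}/n$ bits has advantage at most $N^{-\Omega(\Lambda)}$. There is a detector with advantage at least $N^{-O(\Lambda)}$ that stores $O(\log\log N)$ bits of one spotlight and knows which nodes were sampled.*

Thus growing the memory from one short counter to $N^{1-\gamma}/n$ bits improves only the constant in the exponent.

**Theorem 5.5 (Number of spotlights).** *There are a normal change $\Delta_0$ and an anomalous change $\Delta_1$ such that, for every symmetric linear sketch $\Phi$ with at most $N^{1-\gamma}/n$ bits, the laws of $\Phi(\Delta_0)$ and $\Phi(\Delta_1)$ are at distance at most $N^{-\Omega(\Lambda)}$.*

*The least $K$ for which a blind detector has advantage at least $1/3$ is $N^{\Theta(\Lambda)}$. The lower bound holds even when $G$ is empty.*

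For constant $\epsilon$, this gives $K=N^{\Theta(\log N)}$. A polynomial $K$ suffices exactly when $\epsilon=N^{-\Omega(1)}$.

A normal change cannot contain a large star. If such thin blocks are allowed, the lower bound reaches much larger summaries. Call a change *weakly normal* if every block with both sides at least $\sqrt a$ has density at most $\epsilon$.

**Theorem 5.6 (Memory threshold).** *For anomalous versus weakly normal changes, every detector with at most $N^{2-\gamma}/n^2$ bits has advantage at most $N^{-\Omega(\Lambda)}$. A detector with $O((N/n)^2\log^2N)$ bits achieves advantage $1-o(1)$.*

### 5.3 Estimating the density

The anomaly need not be a complete block. For sparser anomalies, the cost can be exponential.

**Theorem 5.7 (Exponential bound).** *For every $\alpha>1$ there is $c>0$ such that, for all large $N$, there are $n=\Theta_\alpha(N)$ and $\rho=\Theta_\alpha(1/N)$ with the following property. Consider deciding whether the densest $n\times n$ block of $\Delta$ has density at most $\rho$ or at least $\alpha\rho$. Even if $\Delta$ has at most $N$ edges:*

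- *every detector with at most $cN$ bits has advantage at most $2^{-cN}$;*
- *every blind detector has advantage at most $K2^{-cN}$.*

*One spotlight with known samples has advantage at least $4^{-N}$.*

## 6 DISCUSSION

**Does this contradict [1]?** No. Its theorem concerns a random control group, and its experiments concern particular datasets. Our results show what it costs to drop the distributional assumption.

**Is the sketch at fault, or the way it is read?** The superpolynomial value of $K$ comes from discarding the hash functions. With $p=q=1/N$, a spotlight covers exactly a given pair with probability $\Omega(N^{-2})$. So $O(N^2\log N)$ spotlights with known samples reveal all of $\Delta$.

**Can Thm. 5.4 allow much more memory?** Not when $n=N^\gamma$ with $\gamma$ small. A normal change has all degrees below $n^2$, so there are $2^{O(Nn^2\log N)}$ normal changes. Hence $O(N^{1+2\gamma}\log N)$ random parities recognize them, while the theorem covers $N^{1-2\gamma}$ bits.

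## 7 CONCLUSION AND FUTURE WORK

Against arbitrary dispersed changes, and under (1), blind SpotLight needs $N^{\Theta(\Lambda)}$ dimensions. No summary of $N^{1-\gamma}/n$ bits beats a single spotlight by more than a constant in the exponent.

Two questions remain. Our lower bounds also hold for $a=n^2$, since that only enlarges the normal class, but our upper bounds use the gap $N^\kappa$. The exponent without this gap is open. Also, our blind upper bound uses $O(\Lambda)$ sampling rates, and we do not know whether one rate is enough.

## REFERENCES

[1] D. Eswaran, C. Faloutsos, S. Guha, N. Mishra. SpotLight: Detecting anomalies in streaming graphs. *KDD*, 2018.

[2] S. Bhatia, M. Wadhwa, K. Kawaguchi, N. Shah, P. S. Yu, B. Hooi. Sketch-based anomaly detection in streaming graphs. arXiv:2106.04486.

[3] M. Halldórsson, X. Sun, M. Szegedy, C. Wang. Streaming and communication complexity of clique approximation. *ICALP*, 2012.

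[4] V. Braverman, Z. Liu, T. Singh, N. V. Vinodchandran, L. F. Yang. New bounds for the CLIQUE-GAP problem using graph decomposition theory. *Algorithmica*, 2018.

[5] C. Rashtchian, D. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. *COLT*, 2021.

[6] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[7] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[8] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

[9] S. Assadi, Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. *STOC*, 2021.

[10] M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. arXiv:1907.05725.

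[11] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[12] A. Atserias, A. Dawar. Definable inapproximability: New challenges for Duplicator. arXiv:1806.11307.

[13] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[14] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991.

[15] P. Chalermsook et al. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. arXiv:1708.04218.

[16] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *SODA*, 2012.

[17] U. Feige, M. Seltser. On the densest $k$-subgraph problem. Technical report, Weizmann Institute, 1997.

[18] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

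[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## APPENDIX (PROOFS FROM SEC. 5)

### A. Hiding

Fix a summary $\sigma$, and let $\nu$ be the law of $(\sigma(G),G)$. We work with finitely supported signed measures on $\{0,1\}^B\times\mathbb Z^{N\times N}$, under the $\ell_1$ norm. For a set $A$ of pairs, the *shift* $\tau(A)$ translates the second coordinate by the indicator matrix of $A$. Shifts commute and preserve the norm.

For a list $f=(f_i^+,f_i^-)_{i\le L}$ and a set $I\subseteq[L]$, put

$$R(f,I)=\Big\|\prod_{i\in I}\big(\tau(f_i^+)-\tau(f_i^-)\big)\prod_{i\notin I}\frac{\tau(f_i^+)+\tau(f_i^-)}2\ \nu\Big\|.$$

**Lemma A.1 (Cancellation).** *In step 3 of Alg. 1, allow any $L\ge k$ and any random list whose law, given $\pi$, depends only on the image of $\pi$. Complete the list with fresh, uniformly random node-disjoint pairs $f_1^\pm,\dots,f_k^\pm$ inside that image. Then the two views are at distance at most $\binom mk\,\mathbb E\,R(f,[k])$.*

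*Proof.* Let $\mu=\prod_{i>k}\frac12(\tau(f_i^+)+\tau(f_i^-))\,\nu$. The law of the view is

$$\mathbb E\Big[\prod_P\tau(\pi H_b^P)\,\mu\Big].\tag{2}$$

Choose $m$ node-disjoint *spare* pairs on the nodes added in step 1. Distribute them among the cells, giving cell $P$ a set $D^P$ of size $|H_0^P|=|H_1^P|$. Define $\nabla_b^P$ by

$$\tau(\pi H_b^P)=\tau(\pi D^P)+\nabla_b^P.\tag{3}$$

We expand the product in (2) by scanning the cells in a fixed order. Each term carries a set $\mathcal M$ of cells, initially empty.

- If $|\mathcal M|=k$, or if the current cell $P$ shares a fiber with a member of $\mathcal M$, leave its factor intact.
- Otherwise, split the term using (3), and add $P$ to $\mathcal M$ in the branch containing $\nabla_b^P$.

The branching is the same for $b=0$ and $b=1$. Each final term is determined by its set $\mathcal M$.

*Terms with $|\mathcal M|<k$ cancel.* In such a term, every factor depending on $b$ belongs to a cell that has a fiber among the at most $2k$ fibers of $\mathcal M$. Take the permutation $\psi$ of Def. 2 for these fibers, and extend it by the identity on the added nodes. The term for $b=0$ at $\pi$ equals the term for $b=1$ at $\pi\psi$. Since $(\pi\psi,\mu)$ has the same law as $(\pi,\mu)$, their expectations agree.

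*Terms with $|\mathcal M|=k$ are small.* Such a term is a shift of $\prod_{P\in\mathcal M}\nabla_b^P\,\mu$. Match each $g\in H_b^P$ with its own spare $g^*\in D^P$. By telescoping, $\nabla_b^P$ is a sum over $g\in H_b^P$ of a shift times $\tau(\pi g)-\tau(\pi g^*)$. So the term is a sum of shifts of the measures

$$\prod_{i=1}^k\big(\tau(\pi g_i)-\tau(\pi g_i^*)\big)\,\mu,$$

with one edge $g_i$ from each cell of $\mathcal M$. These cells share no fibers, so the $2k$ pairs $g_i,g_i^*$ are node-disjoint. Given its image and $\mu$, the map $\pi$ is uniform. Hence each of these measures has expected norm $\mathbb E\,R(f,[k])$.

The set $\{g_1,\dots,g_k\}$ determines $\mathcal M$, so at most $\binom mk$ such measures occur for each $b$. Total variation is half the norm of the difference, which gives the claim. ∎

**Lemma A.2 (Smoothing).** *Let $f$ be a fixed list of $2L$ distinct pairs, and let $k\le\min(B,L)$. For a uniformly random $k$-subset $I$ of $[L]$,*

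$$\mathbb E_I\,R(f,I)\le3(16B/L)^{k/2}.$$

*Proof.* For uniform $z\in\{\pm1\}^L$, let $f(z)=\{f_i^{z_i}:i\le L\}$ and $\chi_I(z)=\prod_{i\in I}z_i$. Then

$$R(f,I)=2^k\,\big\|\mathbb E_z\,\chi_I(z)\,\tau(f(z))\,\nu\big\|.$$

Let $g_{u,Y}(z)$ be the indicator that $Y-f(z)$ is a possible value of $G$ and has summary $u$. Write $\hat g(I)=\mathbb E_z\,g\chi_I$. There are $(N^2)^{N^2}$ equally likely values of $G$. There are at most $(N^2+1)^{N^2}$ relevant matrices $Y$, which is at most three times as many. Therefore

$$\mathbb E_I\,R(f,I)\le3\cdot2^k\max_Y\ \mathbb E_I\sum_u|\hat g_{u,Y}(I)|.$$

Fix $Y$, and put $U_u=\mathbb E_I[\operatorname{sign}(\hat g_{u,Y}(I))\,\chi_I]$. Since $\sum_ug_{u,Y}\le1$ pointwise,

$$\mathbb E_I\sum_u|\hat g_{u,Y}(I)|=\mathbb E_z\sum_ug_{u,Y}U_u\le\mathbb E_z\max_u|U_u|.$$

Each $U_u$ has degree at most $k$, and $\|U_u\|_2\le\binom Lk^{-1/2}\le(k/L)^{k/2}$. The hypercontractive inequality [19, Thm. 9.21] states that $\|U\|_r\le(r-1)^{k/2}\|U\|_2$ for $r\ge2$ and $U$ of degree at most $k$. With $r=1+B/k$, it gives

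$$\mathbb E_z\max_u|U_u|\le2^{B/r}\max_u\|U_u\|_r\le2^k(B/L)^{k/2}.\qquad∎$$

**Proof of Thm. 5.1.** By symmetry, the completed list in Lem. A.1 is a uniformly random list of $2L$ node-disjoint pairs. Permuting its $L$ indices preserves its law, so we may replace $[k]$ by a uniformly random $k$-subset. Now apply Lem. A.2, using $L\ge N/5$. ∎

### B. Twins

**Lemma B.1 (Local solutions).** *There is $\theta=\theta(w,C)\in(0,1/2)$ such that the following holds with probability $1-o(1)$ as $\ell\to\infty$. For every set $U$ of at most $\theta\ell$ variables, there are an assignment $z\in\mathbb F_Q^U$ and words $y_j\in\mathcal C+c_j$, one for each clause, such that $y_j$ agrees with $z$ on all variables of clause $j$ that lie in $U$.*

*Proof.* Consider the incidence graph of clauses and variables. A fixed set of $s\le\ell$ vertices involves at most $ws$ choices of a variable by one of its clauses. Each choice independently falls inside the set with probability at most $s/\ell$. So the probability that some $s$ vertices span at least $6s/5$ edges is at most

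$$\binom{(w+C)\ell}{s}2^{ws}(s/\ell)^{6s/5}\le\Big(3(w+C)2^w(s/\ell)^{1/5}\Big)^s.$$

Choose $\theta$ so that the base is at most $1/2$ for $s\le2\theta\ell$. The sum over $1\le s\le2\theta\ell$ is then $o(1)$, by dominated convergence. Assume that no such set exists.

Restrict the graph to $U$ and all the clauses. Repeatedly delete a variable of degree at most 1 or a clause of degree at most 2. Suppose this stops at a nonempty graph, with $u\ge1$ variables and $j$ clauses.

- If $j\le u$, it has at least $\max(2u,3j)\ge\frac65(u+j)$ edges.
- If $j>u$, its variables and any $u$ of its clauses span at least $3u$ edges.

Both cases contradict the assumption, so every vertex is deleted.

Now restore the vertices in reverse order. A restored clause meets at most two assigned variables, so it has a word agreeing with them. A restored variable meets at most one restored clause. It copies its value from that clause, or takes any value if there is none. ∎

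**Proof of Lem. 5.2.** Use the dense construction with $\ell=\lfloor ht/24\rfloor$ and $k=\lfloor\theta\ell/(6h)\rfloor$. If $t_0$ is large, then $\ell$ is large, $k\ge1$, and $\Omega(t)\le k\le t$. The nodes whose answers are all zero form the biclique in $H_1$.

*Twin property.* The clauses of $2k$ fibers involve a set $U$ of at most $6kh\le\theta\ell$ variables. Take $z$ and $(y_j)$ from Lem. B.1. In every node, replace each answer $x$ to clause $j$ by $x+y_j$. This maps each fiber of $H_1$ bijectively to the same fiber of $H_0$.

Consider a source and a destination, at least one of which is in a chosen fiber. Every variable $v$ that they share lies in $U$, so all its occurrences are shifted by the same $z_v$. Thus adjacency and non-adjacency are preserved.

*A bound for single clauses.* For a set $W$ of literals, let $W^\perp$ be the set of literals that contradict no member of $W$. Let $\omega(W)$ be the number of $H_0$-answers contained in $W$, averaged over the $M$ clauses.

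Suppose $W$ holds a fraction $x_i$ of the literals of group $i$. Then $W^\perp$ holds a fraction $1-x_i$, and

$$\mathbb E\,\omega(W)\cdot\mathbb E\,\omega(W^\perp)=16\prod_{i=1}^3x_i(1-x_i)\le\tfrac14.$$

Each clause contributes a number in $[0,4]$. By Hoeffding's inequality, $\omega(W)$ exceeds its mean by $1/40$ with probability at most $\exp(-M/12800)$. There are $2^{6\ell}$ sets $W$, and $M=10^5\ell$. So with probability $1-o(1)$, every $W$ satisfies

$$\omega(W)\,\omega(W^\perp)\le\tfrac14+\tfrac8{40}+\tfrac1{1600}<\tfrac12.\tag{4}$$

Fix clauses that satisfy (4) and Lem. B.1.

*Counting bicliques.* Let $A(W)$ and $A'(W)$ count the sources and the destinations of $H_0$ whose literals all lie in $W$. Classify each tuple counted by $\hom_t$ according to the union $W$ of its sources' literals. This gives

$$\hom_t(H_0)\le\sum_WA(W)^tA'(W^\perp)^t.$$

Over the random choices of the fibers, $A(W)$ is a sum of independent variables in $[0,4^h]$, with mean $n_0\,\omega(W)^h$. For such a sum $A$ and any $c\ge0$, expanding one factor shows that

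$$\mathbb E(A+c)^t\le(\mathbb EA+c)\,\mathbb E(A+c+4^h)^{t-1}.$$

By induction, $\mathbb EA^t\le(\mathbb EA+t4^h)^t$. The two sides of the graph are drawn independently. Using (4), $\omega\le4$ and $3t\le2^h$, we obtain

$$\mathbb E\hom_t(H_0)\le2^{6\ell}\big(n_0^22^{-h}+3n_0t16^h\big)^t\le2^{ht/4}\big(2n_0^22^{-h}\big)^t.$$

Some choice of fibers meets this bound. ∎

**Proof of Lem. 5.3.** Use the sparse construction with $k=\lfloor\theta\ell/(2Q)\rfloor$. It has $Q^{10}\ell$ sources, each of degree $Q^8$, and $Q^9\ell$ destinations. Note that $n=M$. In $H_1$, the zero answers and the copies of the zero literals form an $n\times n$ block with $Q^8n$ edges.

*Twin property.* Given at most $2k$ fibers, let $U$ consist of the variables among them and all variables of the clauses among them. Then $|U|\le\theta\ell$, so Lem. B.1 applies. Shift the answers of each clause $j$ by $y_j$, and the literals of each $v\in U$ by $z_v$. Any edge meeting a chosen fiber has its variable in $U$, where the two shifts agree. This is the required permutation.

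*Blocks of $H_0$.* For a fixed set of sources, the best $n$ destinations can be taken to be all copies of a set $W$ of $Q\ell$ literals. Fix such a $W$. For a clause $j$ and a word $x\in\mathcal C$, let $\xi_{j,x}$ count the literals of the answer $x+c_j$ that lie in $W$. This is a sum of independent indicators with total mean 1. Hence $\mathbb E\,2^{\xi_{j,x}}\le e<4$.

Put $\lambda=2\log Q+2$. Since $\max(y,0)\le2^y$, the quantity

$$Z_j=\sum_{x\in\mathcal C}\max(\xi_{j,x}-\lambda,0)$$

has mean at most 1. The $Z_j$ are independent and lie in $[0,Q^3]$. Hoeffding's inequality gives $\sum_jZ_j\le2n$, except with probability $\exp(-2Q^2\ell)$. There are at most $2^{Q^2\ell}$ sets $W$, so with probability $1-o(1)$ this holds for all of them. In that case, any $n$ sources send at most $Q^7(\lambda n+2n)$ edges to the copies of $W$. ∎

### C. Detection

A bound on the distance between views for every fixed summary also bounds the advantage of a randomized detector, by averaging over its random string.

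**Proof of Thm. 5.4, lower bound.** Put

$$h=\Big\lfloor\frac{\gamma\log N}{100}\Big\rfloor,\qquad t=\Big\lfloor\frac{h}{4\log(2/\epsilon)}\Big\rfloor.$$

Since $\log(2/\epsilon)\le2\kappa\log N$, a small $\kappa_0$ ensures $t\ge t_0$. Lem. 5.2 gives twins with $k=\Theta(\Lambda)$, $n_0\le n$, and $n_0^2\le m\le N^{0.16\gamma}$.

Let $\beta=\lceil n/n_0\rceil\le2n/n_0$ and $N'=\lfloor N/\beta\rfloor\ge N/n$. Run Alg. 1 at size $N'$. In both $G$ and $\Delta$, replace every node by $\beta$ copies, and pad with isolated nodes up to size $N$. For $b=1$ the change is anomalous.

For $b=0$, consider a block of area $A\ge a$. Since $\kappa\le\gamma/500$, we have $a\ge n^22^{-h/4}$. Let $\rho$ be the density that the enlarged $H_0$ contributes to the block. Two applications of Jensen's inequality give the first step in

$$\rho^{t^2}A^t\le\beta^{2t}\hom_t(H_0)\le\big(8n^22^{-3h/4}\big)^t\le\big(n^22^{-h/2}\big)^t.$$

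Hence $\rho\le2^{-h/(4t)}\le\epsilon/2$. The enlarged matching has maximum degree $\beta$, so it contributes density at most

$$\beta/\sqrt A\le2N^{\kappa/2}/n_0\le\epsilon/2.$$

The change is therefore normal.

We may assume $B=\lfloor N^{1-\gamma}/n\rfloor$, so that $k\le B\le N'N^{-\gamma}$. A summary of the enlarged $G$ is also a summary of the original $G$. By Thm. 5.1, the two views are at distance at most

$$\eta:=3\big(9mN^{-\gamma/2}\big)^k\le N^{-\gamma k/10}=N^{-\Omega(\Lambda)}.\qquad∎$$

**Proof of Thm. 5.4, upper bound.** Now put $J=\lfloor\Lambda\rfloor$ and $t=\lceil(4J+2)/\kappa\rceil$. Let $b(\Delta)$ be the number of $t\times t$ bicliques in $\Delta$. We first show that this number separates the two cases.

Let $\Delta$ be normal. For sources $s_1,\dots,s_t$, let $D_i$ be the common neighborhood of the first $i$, with $D_0$ the set of all destinations. Then

$$\hom_t(\Delta)=\sum|D_t|^t\le\sum\prod_{i=1}^t|D_{i-1}|,$$

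where both sums range over sequences with $D_t\neq\emptyset$. Call step $i$ *rich* if $|D_i|>\epsilon|D_{i-1}|$, and *poor* otherwise. At most $J$ steps are poor.

Given $D_{i-1}$, the sources that make step $i$ rich form, with $D_{i-1}$, a block of density above $\epsilon$. So their number times $|D_{i-1}|$ is less than $a$. For a poor step, the corresponding product is at most $N^2$. Fix which steps are poor, and sum over $s_t,\dots,s_1$ in that order. This yields

$$\hom_t(\Delta)\le2^ta^tN^{2J}=n^{2t}(2N^{-\kappa})^tN^{2J}\le n^{2t}/N.$$

Thus a normal change has $b(\Delta)\le n^{2t}/(N\,t!^2)$. An anomalous change has $b(\Delta)\ge\binom nt^2\ge n^{2t}/(2\,t!^2)$, because $t=O(\log N)$. Both counts are integers, so they differ by at least 1.

Take one spotlight with $p=q=1/N$, and store $v(G)$ modulo $t^2+1$. Raise a flag if both samples have size $t$ and $v(\Delta)=t^2$. This happens with probability

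$$b(\Delta)\,N^{-2t}(1-1/N)^{2N-2t}.$$

The advantage is therefore at least $N^{-2t}/16=N^{-O(\Lambda)}$. ∎

**Proof of Thm. 5.5.** *Lower bound.* In the lower-bound construction above, the change is always a relabeling of a fixed graph $\Delta_b$. Fix an outcome of $\Phi$ and use it as the summary. The view determines $\Phi(\Delta)=\Phi(G+\Delta)-\Phi(G)$, so the two laws of $\Phi(\Delta)$ are at distance at most $\eta$. Now average over $\Phi$. By symmetry, these laws become those of $\Phi(\Delta_0)$ and $\Phi(\Delta_1)$.

A spotlight's value on a change is determined by its residue modulo $N^2+1$, so this bound applies to spotlights with any rates. When $G=0$, a blind detector sees only zeros and $K$ independent values of this kind. Its advantage is at most $K\eta$.

*Upper bound.* Keep $t$ from the upper bound of Thm. 5.4. It suffices to compute $b(\Delta)$ from the values $v(\Delta)=v(G+\Delta)-v(G)$.

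Let $b_u\le(2N)^u$ count the blocks with $u$ nodes in total and at least $t^2$ edges. Then $b_u=0$ for $u<2t$, and $b_{2t}=b(\Delta)$. For $p=q=x/(1+x)$,

$$F(x):=\frac{(1+x)^{2N}}{x^{2t}}\Pr[v(\Delta)\ge t^2]=\sum_{j\ge0}b_{2t+j}\,x^j.$$

Put $d=4t$ and $x_i=i/N^2$. Every polynomial $P$ of degree below $d$ satisfies $P(0)=\sum_{i=1}^d(-1)^{i-1}\binom diP(x_i)$. Applied to $F$, this formula gives $b(\Delta)$ with error at most

$$2^d\sum_{j\ge d}(2N)^{2t+j}(d/N^2)^j\le2\,(32d^2/N)^{2t}=o(1).$$

Use $N^{11t}$ spotlights at each of the $d$ rates. By Chebyshev's inequality, with probability $1-o(1)$ all $d$ probabilities are estimated within $N^{-5t}$. Each is multiplied by at most $2N^{4t}$ in the definition of $F$. The total estimation error is thus at most $2^{4t+1}N^{-t}=o(1)$. Rounding recovers $b(\Delta)$, using $K=4tN^{11t}=N^{O(\Lambda)}$ spotlights. ∎

**Proof of Thm. 5.6.** *Lower bound.* Use the twins, $\beta$ and $N'$ from the lower bound of Thm. 5.4. We change only step 3 of Alg. 1. Put

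$$L=\Big\lfloor\frac{N'^2}{40m^2}\Big\rfloor,\qquad s=\Big\lfloor\frac{\sqrt a}{\beta}\Big\rfloor\ge N^{0.05\gamma}.$$

Draw a uniform list of $2(L-k)$ distinct pairs, conditioned on two events:

1. No pair lies in the $2m\times2m$ block spanned by the image of $\pi$.
2. Every $s\times s$ block contains fewer than $\epsilon s^2/2$ of the pairs.

Before conditioning, the first event fails with probability at most $8Lm^2/N'^2\le1/5$. Any $j$ given pairs all lie in the list with probability at most $m^{-2j}$. So the second event fails with probability at most

$$N^{2s}\big(6/(\epsilon m^2)\big)^{\epsilon s^2/2}=o(1).$$

Conditioning therefore at most doubles the probability of any list.

By the first event, $\Delta$ is a 0/1 matrix. After enlargement, a block with both sides at least $\sqrt a$ contains a $\beta s\times\beta s$ block in which the added pairs are at least as dense. A densest block of that size can be chosen to consist of all copies of $s$ sources and $s$ destinations. So the added pairs contribute density at most $\epsilon/2$. The enlarged $H_0$ contributes at most $\epsilon/2$ as before, and the change for $b=0$ is weakly normal.

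Now complete the list as in Lem. A.1. Its first $2k$ pairs are uniform among node-disjoint lists. These make up at least half of all lists of $2k$ distinct pairs, since $8k^2\le N'$. Hence the law of the completed list is pointwise at most four times the uniform law on lists of $2L$ distinct pairs. That uniform law is invariant under permuting the indices, and $R\ge0$.

Take $B=\lfloor N^{2-\gamma}/n^2\rfloor\le N'^2N^{-\gamma}$. Since $L\ge N'^2/(50m^2)$, Lems. A.1 and A.2 bound the distance between the views by

$$12\,m^k(16B/L)^{k/2}\le12\big(29m^2N^{-\gamma/2}\big)^k\le N^{-\gamma k/10}.$$

*Upper bound.* Put $t=\lceil(8/\kappa)\log N\rceil$, and sample each node with probability $\delta=2t/n$. Store the parities of all weights between sampled nodes, giving up if either sample exceeds $2\delta N$. This takes $O((N/n)^2\log^2N)$ bits and, with probability $1-o(1)$, reveals $\Delta$ on the sample. Raise a flag if the sample contains a $t\times t$ biclique. An anomalous change is flagged with probability $1-o(1)$.

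Let $\Delta$ be weakly normal, and let $S\times T$ be any biclique in it. Start with the set $D$ of all destinations. While $|D|\ge\sqrt a$ and some source in $S$ has at most $|D|/2$ neighbors in $D$, replace $D$ by those neighbors. We always have $T\subseteq D$, and the process takes at most $\log N+1$ steps. It ends in one of two ways.

- If $|D|<\sqrt a$, then $D$ is a set of size below $\sqrt a$ containing $T$.
- Otherwise, $S$ lies among the sources with more than $|D|/2$ neighbors in $D$. By weak normality, there are fewer than $\sqrt a$ of these.

In both cases the small set is determined by the sequence of sources used. So there is a family of at most $N^{1.5\log N}$ sets, each of size below $\sqrt a$, such that every biclique has a side inside one of them. A fixed member contains $t$ sampled nodes with probability at most

$$(\delta\sqrt a)^t=(2tN^{-\kappa/2})^t\le N^{-2\log N}.$$

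By a union bound, the flag is raised with probability $o(1)$. ∎

**Proof of Thm. 5.7.** Choose a prime $Q\ge3$ with $Q\ge\alpha(2\log Q+5)$. The twins of Lem. 5.3 satisfy $m/k\le C_1$ for a constant $C_1=C_1(Q)\ge Q^{18}$. Put $\ell=B=\lfloor N/(2880C_1^2)\rfloor$. Then $4m\le N$ and $k\le B\le N/80$, so we may run Alg. 1. The change has at most $m+L\le N$ edges.

The matching adds at most $n$ edges to any $n\times n$ block. Hence the two changes fall on opposite sides of the promise, with $\rho=(2\log Q+5)Q^7/n$. Since $\binom mk\le(3C_1)^k$, Thm. 5.1 bounds the distance between the views by

$$3\Big(3C_1\sqrt{80B/N}\Big)^k\le3\cdot2^{-k}=2^{-\Omega_\alpha(N)}.$$

The bound for blind detectors follows as in Thm. 5.5.

Finally, take one spotlight with $p=q=1/2$. Raise a flag if both samples have size $n$ and $v(\Delta)>\rho n^2$. This never happens in the low-density case. In the high-density case it happens with probability at least $4^{-N}$. ∎
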